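# The Exact Safety Exponent of Self-triggered Nonlinear Vehicles over State-dependent Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle controlled over a wireless link changes that link by moving. This paper determines how safe such a vehicle can be made. The plant is a $C^\infty$ sampled system of order $n$ that is controllable within a bounded safe set. Each transmission delivers a random, acknowledged number of bits, whose law depends only on the current state and does so continuously. A failure is an exit from the safe set or an estimation error above $\varepsilon$.

For initial uncertainty $\delta$, the least failure probability over all self-triggered schemes is $\delta^{\theta^*+o(1)}$ as $\delta\to0$ and then $\varepsilon\to0$. Under disturbances of size $\delta$, the best worst-case mean lifetime is $\delta^{-\theta^*+o(1)}$. The exponent $\theta^*$ is the supremum of the $\eta$ with the following property: for every *real* $d\in[1,n]$, along some periodic maneuver, $d$-dimensional volume grows more slowly than the channel supplies effective capacity of order $\eta/d$. No hyperbolicity is assumed.

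Without disturbances, a single scheme comes arbitrarily close both to this exponent, when it is positive, and to the least long-run cost. Fixing the vehicle's path in advance divides the exponent by at most $n$. Under disturbances this factor is sharp.

## I. Introduction

### A. Background and Motivation

The quality of a link between vehicles depends on their distance and bearing. A fade degrades control, and degraded control can carry the vehicles to a configuration where fades are more likely. Hu and Lemmon [1] modeled this interaction for nonlinear vehicles. They proposed a self-triggering rule and a dynamic quantizer aimed at stochastic stability with few transmissions.

Their conditions are only sufficient. Moreover, their positive transmission intervals are guaranteed only while the state remains in the communication region. When transmissions have a minimum spacing, a long enough fade can drive an unstable vehicle out of that region. This leaves three questions. How unlikely can such a failure be made? How much communication does that take? And should the vehicle move in order to protect its link?

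### B. Related Work and Contributions

Later co-design work for state-dependent channels also rests on sufficient conditions [2]. Data-rate theorems for random channels, such as [3]–[5], treat linear plants and channels that the plant does not influence.

For nonlinear plants, the minimal rate at an equilibrium was found in [6]. The closest global results are due to Da Silva and Kawan [7]. For a noiseless channel, they bound the rate needed for invariance by Lyapunov exponents of periodic orbits, and they prove equality under uniform hyperbolicity; see also [8]. Rate bounds for stochastic nonlinear plants appear in [9], [10]. These works concern the required rate, and do not identify the optimal decay of the failure probability.

Under the assumptions of Section IV, this paper proves the following.

- The optimal failure exponent is given by an exact formula in Floquet multipliers and effective capacities (Theorem 1). Non-integer dimensions cannot be omitted from it.
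- The exponent is positive exactly when some periodic maneuver receives, on average, more bits than its instability consumes. Without disturbances, a near-optimal exponent and a near-optimal cost are compatible (Theorem 2).
- Planning the path in advance can lose a factor approaching $n$ in the exponent under disturbances, and never loses more (Theorem 3).

Several tools are borrowed. The volume estimate rests on Yomdin's theory [11], [12], used in the spirit of Kozlovski's integral formula [13]. Closing trajectories into periodic orbits follows [7]. Effective capacity comes from [14], and the singular value function comes from dimension theory [15]. Refining the longest edge of a quantizer is analogous to serving the longest queue [16]. Choosing a maneuver from the gradient of a potential is in the spirit of Blackwell's approachability theorem [17].

Sections II–IV give the model, the problem and the assumptions. Section V states the results and Section VI gives examples. The proofs are in the Appendix.

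**Notations.** Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $Q(z,\delta)=z+[-\delta,\delta]^n$. Let $A$ be invertible, with singular values $\sigma_1\ge\dots\ge\sigma_n$. For $d\in[1,n]$ and $m=\lfloor d\rfloor$, put
$$S_d(A)=\log\sigma_1+\dots+\log\sigma_m+(d-m)\log\sigma_{m+1},$$
omitting the last term if $d=n$. Define $\Lambda_d(A)$ in the same way from the moduli of the eigenvalues. The function $d\mapsto S_d(A)$ is concave, and $2^{S_m(A)}=\|\wedge^mA\|$. The following facts are standard [18, §3.3]:
$$S_d(AB)\le S_d(A)+S_d(B),\qquad \Lambda_d(A)=\lim_{N\to\infty}\tfrac1N S_d(A^N)\le S_d(A),\tag{1}$$
$$\sum_i\sigma_i(AB)^\beta\le\sum_i\big(\sigma_i(A)\sigma_i(B)\big)^\beta\qquad(\beta>0).\tag{2}$$

## II. System Description

### A. Vehicular Dynamics

Time is divided into slots, and
$$x_{k+1}=F(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in U .$$
The input set $U$ and the safe set $D\subset\mathbb R^n$ are bounded and open. The disturbance satisfies $w_k\in[-\omega,\omega]^n$ and may depend on everything up to slot $k$.

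### B. State-dependent Fading Channel

As in [1], a transmission consists of $\bar R$ bits in order of priority. The first $R_k$ of them arrive, and $R_k$ is acknowledged without error. Write $a_k=1$ if slot $k$ is used. In that case
$$\Pr\{R_k=r\mid x_k,\text{ the bits sent, and the entire past}\}=\nu_{x_k}(r),\qquad 0\le r\le\bar R .$$
Otherwise $a_k=0$ and $R_k=0$. Let $y_k$ be the received string, which has length $R_k$.

### C. Self-triggered Schemes

A *scheme* consists of measurable rules of the following form.

- The decision $a_k$ depends on $y_0,\dots,y_{k-1}$.
- The bits sent depend on $x_0,\dots,x_k$ and $y_0,\dots,y_{k-1}$.
- The input $u_k$ and an estimate $\hat x_k$ depend on $y_0,\dots,y_k$.

Independent shared randomness is allowed. After each transmission both ends can compute the time of the next one. Transmissions are at least one slot apart, so Zeno behavior cannot occur.

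A scheme is *preplanned* if $(\hat x_k)$ is a deterministic sequence.

## III. Problem Formulation

For a tolerance $\varepsilon>0$, the *failure time* is
$$\tau=\inf\{k\ge0:\ x_k\notin D\ \text{ or }\ |x_k-\hat x_k|>\varepsilon\}.$$
Thus the vehicle must stay safe, and the controller must know where it is. A preplanned scheme must keep the vehicle near a path chosen beforehand.

Unless stated otherwise, $x_0$ is uniform on $Q(x^\circ,\delta)$, where $x^\circ$ is the nominal formation. Schemes may depend on $\varepsilon$, $\delta$ and $\omega$. Define
$$P^*(\varepsilon,\delta)=\inf_{\rm schemes}\Pr\{\tau<\infty\}\quad(\omega=0),$$
$$T^*(\varepsilon,\delta)=\sup_{\rm schemes}\ \inf_{w}\ \mathbb E\,\tau\quad(\omega=\delta).$$

Efficiency is measured by $J_T=\frac1T\sum_{k<T}g(x_k,u_k,a_k)$, where $g$ is continuous. The choice $g=a$ gives the transmission frequency, and a tracking penalty may be added to it.

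*Remark 1.* The estimation requirement matters for the converse results. Invariance alone may need no communication, for instance on a chaotic attractor [8].

## IV. Assumptions

**Assumption 1.** $F$ is $C^\infty$, and $\partial_xF$ is invertible on $\bar D\times\bar U$.

**Assumption 2.** The pair $(x^\circ,u^\circ)\in D\times U$ is an equilibrium with controllable linearization. For some $\ell$, every state in $D$ can be reached from $x^\circ$ and steered to $x^\circ$ in at most $\ell$ undisturbed steps within $D\times U$.

**Assumption 3.** The map $x\mapsto\nu_x$ is continuous on $\mathbb R^n$, and $\nu_x$ is not a point mass for any $x\in\bar D$.

*Remark 2.* Invertibility is automatic for a sampled differential equation. Assumption 2 does not require full actuation. Given a controllable equilibrium and $\ell_0\ge n$, it holds for the union of all admissible paths of length at most $\ell_0$ that begin and end in a small open neighborhood of $x^\circ$.

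These assumptions are in force throughout.

## V. Main Results

The *effective capacity* at $x$ is
$$C_s(x)=-\frac1s\log\sum_r\nu_x(r)2^{-sr}\quad(s>0),\qquad C_0(x)=\sum_r r\,\nu_x(r).$$
It is jointly continuous and lies in $[0,\bar R]$. For $x\in\bar D$ it is strictly decreasing in $s$.

A *maneuver* $\pi=(z_k,v_k,\bar a_k)_{0\le k<T}$ is a periodic orbit in $D\times U$ together with a transmission schedule. That is, $z_{k+1}=F(z_k,v_k)$, $z_T=z_0$ and $\bar a_k\in\{0,1\}$. Let $A_\pi$ be the product of the matrices $\partial_xF(z_k,v_k)$ over one period, and set
$$\Lambda_d(\pi)=\Lambda_d(A_\pi),\qquad C_s(\pi)=\sum_{k<T}\bar a_kC_s(z_k),\qquad J(\pi)=\frac1T\sum_{k<T}g(z_k,v_k,\bar a_k).$$

The *safety exponent* is
$$\boxed{\ \theta^*=\sup\Big\{\eta>0:\ \text{for every }d\in[1,n]\text{ some }\pi\text{ has }\Lambda_d(\pi)<C_{\eta/d}(\pi)\Big\}\ }\tag{3}$$
with $\sup\emptyset=0$. The maneuver may depend on $d$.

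All converse statements follow from one inequality. Let
$$Y_T=\partial_xF(x_{T-1},u_{T-1})\cdots\partial_xF(x_0,u_0),\qquad B_T=\sum_{k<T}R_k .$$

**Lemma 1.** Replace $\nu$ by any continuous family $\mu$ of laws on $\{0,\dots,\bar R\}$, and let $\gamma>0$. There are $\varepsilon_0,\delta_0,K>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $\delta\le\delta_0$, $w=0$ and $x_0$ is uniform on any cube $Q(z,\delta)$, then every scheme satisfies
$$\mathbb E^\mu\Big[\mathbf 1_{\{\tau>T\}}\,2^{S_d(Y_T)-B_T}\Big]\le K\,2^{\gamma T}\delta^{-d}\qquad(T\ge0,\ 1\le d\le n).$$

### A. The Optimal Failure Probability

**Theorem 1.**

(a) Let $0<\eta<\theta^*$ and $\varepsilon>0$. There is a constant $K$ such that, for each $\delta\in(0,1)$ and $\omega\in\{0,\delta\}$, some scheme satisfies
$$\Pr\{\tau<\infty\}\le K\delta^\eta\ \ \text{if }\omega=0,\qquad \Pr\{\tau<T\}\le KT\delta^\eta\ \ \text{if }\omega=\delta.\tag{4}$$
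These bounds hold for every $x_0\in Q(x^\circ,\delta)$, every disturbance and every $T\ge1$.

(b) Let $\eta>\theta^*$. There are $\varepsilon_0,\delta_0,K>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $\delta\le\delta_0$, $w=0$ and $x_0$ is uniform on any cube $Q(z,\delta)$, then every scheme has
$$\Pr\{\tau\le K\log(1/\delta)\}\ge\delta^\eta/K .$$

(c) Consequently,
$$\lim_{\varepsilon\to0}\limsup_{\delta\to0}\frac{\log P^*(\varepsilon,\delta)}{\log\delta}=\lim_{\varepsilon\to0}\limsup_{\delta\to0}\frac{\log T^*(\varepsilon,\delta)}{\log(1/\delta)}=\theta^*,$$
and the same holds with $\liminf$ in place of $\limsup$.

### B. Safety and Efficiency Together

Call $\pi$ *viable* if $\Lambda_m(\pi)<C_0(\pi)$ for $m=1,\dots,n$. For an unstable orbit, this says that the mean number of bits per period exceeds the logarithm of the product of the moduli of the unstable Floquet multipliers. Let $J^*$ be the infimum of $J(\pi)$ over viable maneuvers.

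**Theorem 2.** Let $\omega=0$.

(a) $\theta^*>0$ if and only if a viable maneuver exists.

(b) Let $0<\eta<\theta^*$, $J>J^*$ and $\varepsilon>0$. There is a constant $K$ such that, for each $\delta\in(0,1)$, some scheme achieves all of the following with probability at least $1-K\delta^\eta$: $\tau=\infty$, the error $|x_k-\hat x_k|$ decays exponentially, and $\lim_TJ_T<J$.

(c) Let $\theta^*>0$ and $J<J^*$. For all sufficiently small $\varepsilon$ and $\delta$, every scheme has $\liminf_TJ_T\ge J$ almost surely on $\{\tau=\infty\}$.

(d) Suppose that, for some $\gamma_0>0$, every maneuver satisfies $\max_m\Lambda_m(\pi)\ge C_0(\pi)+\gamma_0T$, where $T$ is its period. For all sufficiently small $\varepsilon$ and $\delta$, every scheme fails almost surely.

### C. The Price of Fixing the Path

**Theorem 3.**

(a) If $0<\eta<\theta^*/n$, then the bounds (4) are attained by preplanned schemes that follow one periodic orbit.

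(b) For each $n\ge2$ and $\kappa>0$ there are a linear vehicle and a channel, with $0<\theta^*<\infty$, and a constant $K$ for which the following holds. For all sufficiently small $\varepsilon$ and $\delta$, every preplanned scheme admits a disturbance with $\omega=\delta$ such that
$$\Pr\{\tau\le K\log(1/\delta)\}\ge\delta^{(1+\kappa)\theta^*/n}/K .$$

*Remark 3.* In (b) the path may be aperiodic and may depend on $\delta$. The coding and the triggering remain fully adaptive. Fixing the path alone raises the failure probability to roughly its $n$th root.

### D. Design of the Encoder, Decoder and Controller

A *loop* is a maneuver whose first $n$ steps are at $(x^\circ,u^\circ)$. It is *$(\zeta,d)$-good* if
$$S_d(A_\pi)+n(2+\log n)<C_{\zeta/d}(\pi).\tag{5}$$
A *$\zeta$-library* is a finite set of loops that contains a $(\zeta,d)$-good loop for every $d\in[1,n]$.

Fix $0<\eta_0\le\eta$, an $\eta$-library $\mathcal L$ and an $\eta_0$-library $\mathcal L_0$. Let $(A_\circ,B_\circ)$ be the linearization at the equilibrium. By controllability there are matrices $G_k$ with
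$$A_\circ^n+\sum_{k<n}A_\circ^{n-1-k}B_\circ G_k=0 .$$

The scheme has parameters $\beta\in(0,1]$, $K_2$ and $\bar\rho$, and it runs in cycles. At the start of a cycle both ends know a box $c+O\prod_i[-b_i,b_i]$ containing the state, where $O$ is orthogonal. The first box is $Q(x^\circ,\delta)$. Define the *size* and the *effective dimension* of the box by
$$\rho=\Big(\sum_ib_i^\beta\Big)^{1/\beta},\qquad d=\frac{\sum_ib_i^\beta}{\max_ib_i^\beta}\in[1,n].$$
If $\rho>\bar\rho$, the scheme gives up and acts arbitrarily. Otherwise it proceeds as follows.

1. **Motion.** If $\rho>\delta$, choose an $(\eta,d)$-good loop $\pi\in\mathcal L$. If $\rho\le\delta$, choose an $(\eta_0,d)$-good loop $\pi\in\mathcal L_0$. The cycle lasts one period of $\pi$.

2. **Control.** Count $k$ from the start of the cycle. Apply $u_k=v_k+G_k(c-x^\circ)$ for $k<n$, and $u_k=v_k$ afterwards. Set $\hat x_k=z_k$ and $a_k=\bar a_k$.

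3. **Coding.** Describe the state at the start of the cycle by repeatedly halving a longest edge of the box, with one bit per halving. Each transmission carries the next $\bar R$ unacknowledged bits. Let $c'$ and $b'_i$ be the center and half-widths decoded by the end of the cycle.

4. **Update.** Put $E=A_\pi O\operatorname{diag}(b')$. The next box has the left singular vectors of $E$ as its axes, and
$$c^+=x^\circ+A_\pi(c'-c),\qquad b_i^+=\sqrt n\,\sigma_i(E)+K_2(\rho^2+\omega).$$

**Proposition 1.** For every $\varepsilon>0$ the parameters can be chosen, independently of $\delta$, so that (4) holds. If $\omega=0$, then with probability at least $1-K\delta^\eta$ the scheme never gives up or fails, and both $\rho$ and the deviations of state and input from the chosen loops decay exponentially.

*Remark 4.* The size of the uncertainty decides when to leave the economical maneuver. Its shape decides where to go.

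## VI. Examples

### A. Leader-Follower Bearing Control

Consider the $\alpha$–$L$ model of [1], with the leader laws used in its simulation. The bearing obeys
$$\dot\alpha=2.2\alpha-0.8\sin\alpha+u,$$
where $u$ collects the terms that the follower controls.

For illustration, suppose that the spacing is held constant and that the bearing controller learns $\alpha$ only through the link. Take slots of $0.1$ s, $D=(-60^\circ,60^\circ)$, $x^\circ=50^\circ$ and a large interval $U$. A transmission is lost with probability $q(\alpha)=1-e^{-1/(8\cos\alpha)}$, and otherwise delivers four bits.

Both the expansion rate $2.2-0.8\cos\alpha$ and the loss probability are smallest at $\alpha=0$. Hence $\theta^*$ is the positive root of
$$e^{0.14\theta}\big(q(0)+(1-q(0))16^{-\theta}\big)=1,$$
which is about $15.3$. If $D$ is shrunk to the bearing $50^\circ$, the exponent tends to about $10.3$.

The equilibrium at $50^\circ$ consumes $0.243$ bits per slot and receives on average $3.29$ bits per transmission. It is therefore viable with one transmission in 13 slots. Without disturbances, the follower can keep essentially this schedule and this bearing in the long run. It still obtains any exponent below $\theta^*$, by moving to the antenna axis whenever its uncertainty is large.

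### B. A Vehicle That Needs Two Positions

Let $n\ge2$, let $h$ be a large integer, and put $H=h^3+(n-1)h^2$. Take
$$F(x,u)=Ax+u,\qquad A=\operatorname{diag}\big(2^{h^3},2^{h^2},\dots,2^{h^2}\big).$$
Let $D$ be the open unit ball, and let $U$ be the open ball of radius $2^{h^3}+1$. Every point of $D$ is an equilibrium for some input, and $\Lambda_d(A)=H-(n-d)h^2$.

For a large parameter $\lambda$, define two channel laws.

- The law $\nu^1$ delivers nothing with probability $2^{-\lambda^2}$, and otherwise delivers $H-h$ bits.
- The law $\nu^2$ delivers nothing with probability $2^{-\lambda}$, and otherwise delivers $H+1$ bits.

Let $\nu_x=t(x)\nu^1+(1-t(x))\nu^2$, where $t:\mathbb R^n\to[0,1]$ is continuous and takes both values $0$ and $1$ in $D$. One position is reliable but slightly too slow. The other is fast enough but fades more often.

A law that delivers $b$ bits except with probability $2^{-q}$ satisfies
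$$\min(b,q/s)-1/s\le C_s\le\min(b,q/s).$$
In (3), use $\nu^1$ for $d\le n-2/h$ and $\nu^2$ for larger $d$. This gives, for large $\lambda$, the lower bound in
$$\frac{(n-2/h)\lambda}{H+1}\le\theta^*\le\frac{(n-1/h)\lambda}{H-h}.\tag{6}$$
For the upper bound take $d=n-1/h$, so that $\Lambda_d(A)=H-h$. The effective capacity of a mixture is at most the larger of those of its components, and that of $\nu^1$ is at most $H-h$. Hence (3) requires $\lambda d/\eta>H-h$.

Testing only integer $d$ would give $(1+o(1))n\lambda/H$ as $\lambda\to\infty$. This exceeds the upper bound in (6), so non-integer dimensions are needed in (3).

## VII. Conclusion

For smooth controllable vehicles, the optimal probability of losing safety or state tracking over a state-dependent channel has the exponent (3). It is approached by a self-triggered scheme that chooses its motion from the shape of its uncertainty. Channel memory across slots, lossy acknowledgements and signaling through event times lie outside the model.

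## Appendix

Changing $F$ outside a neighborhood of $\bar D\times\bar U$ affects none of the statements. We may therefore assume that every derivative of $F$ is bounded, with $\|\partial_xF\|\le M$ and $M\ge2$.

By Assumption 2, any undisturbed path $x_0,\dots,x_T$ in $D$ can be closed through $x^\circ$ in at most $2\ell$ further steps. By (1), the resulting maneuver satisfies
$$\Lambda_d(\pi)\le S_d(Y_T)+K_0,\qquad K_0=2\ell n\log M.\tag{7}$$

### Proof of Lemma 1

Write $\|\psi\|_r=\max_{1\le i\le r}\sup\|D^i\psi\|$. We use the following form of the Yomdin–Gromov reparametrization theorem ([11, Theorem 2.1 and addendum], [12, §3]).

> For integers $r\ge1$ and $1\le m\le n$ there is a constant $k_1=k_1(r,n)$ with the following property. Let $\psi:[0,1]^m\to\mathbb R^n$ be $C^r$, with $\|\psi\|_r\le\Gamma$ and $\Gamma\ge1$. Then the preimage under $\psi$ of any closed unit ball is covered by the images of at most $k_1\Gamma^{m/r}$ $C^r$ maps $\varphi:[0,1]^m\to[0,1]^m$ with $\|\psi\circ\varphi\|_r\le1$.

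*Step 1: a volume bound.* Fix inputs $u_0,\dots,u_{T-1}\in U$ and points $p_0,\dots,p_T$. Let $\Phi_k$ be the $k$-step map with these inputs. For $Q=Q(z,\delta)$ put
$$X=\{x\in Q:\ \Phi_k(x)\in D\text{ and }|\Phi_k(x)-p_k|\le\varepsilon_1\text{ for }0\le k\le T\}.$$
We claim that there are $\varepsilon_1$ and $K$, independent of $T$, $z$, the inputs and the points, such that
$$\frac1{\operatorname{vol}Q}\int_X2^{S_d(D\Phi_T)}\,dx\le K2^{\gamma T/2}\delta^{-d}\qquad\text{for }2\delta\le\varepsilon_1.\tag{8}$$

Let $G$ be a composition of at most $N$ of the maps $F(\cdot,u)$, and let $\tilde G(\xi)=G(\varepsilon_1\xi)/\varepsilon_1$. The first derivative of $\tilde G$ is bounded by $M^N$. Its derivatives of orders $2,\dots,r$ are bounded by 1 once $\varepsilon_1$ is small in terms of $N$ and $r$. By the chain rule, $\|\psi\|_r\le1$ then implies $\|\tilde G\circ\psi\|_r\le k_2M^N$, where $k_2=k_2(r,n)\ge1$. Choose first $r$ and then $N$ so that
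$$k_1(k_2M^N)^{n/r}\le2^{\gamma N/2},$$
and then choose $\varepsilon_1\le1$ as required.

Let $\Sigma$ be an $m$-dimensional slice of $Q$ parallel to the coordinate directions in a set $I$. Its affine parametrization $\varphi:[0,1]^m\to\Sigma$ satisfies $\|\varphi/\varepsilon_1\|_r\le1$. Advance in blocks of at most $N$ steps. At the end $k$ of each block, apply the quoted theorem to every current map $\Phi_k\circ\varphi/\varepsilon_1$, using the unit ball centered at $p_k/\varepsilon_1$.

In this way $X\cap\Sigma$ is covered by at most $2^{\gamma(T+N)/2}$ charts $\varphi$ with $\|\Phi_T\circ\varphi/\varepsilon_1\|_r\le1$. The area formula gives
$$\int_{X\cap\Sigma}\big|(\wedge^mD\Phi_T)e_I\big|\le2^{\gamma(T+N)/2}\varepsilon_1^m,$$
where $e_I$ is the coordinate $m$-vector. Integrate over the other $n-m$ coordinates and use $\|\wedge^mA\|\le\sum_I|(\wedge^mA)e_I|$. This proves (8) for $d=m$. Since $S_d$ is linear between consecutive integers, Hölder's inequality proves it for all $d$.

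*Step 2: summing over messages.* Condition on the shared randomness. A received sequence $y=(y_0,\dots,y_{T-1})$ determines the schedule, the inputs and the predictions
$$p_0=z,\qquad p_k=F(\hat x_{k-1},u_{k-1}).$$
Each $p_k$ depends only on $y_0,\dots,y_{k-1}$. On $\{\tau>T\}$ we have $|x_k-p_k|\le\max(M\varepsilon,\sqrt n\,\delta)$ for $k\le T$.

Choose $\gamma'>0$ with $1+(\bar R+1)\gamma'\le2^{\gamma/2}$. For small $\varepsilon_0$ and $\delta_0$, the distances above are at most $\varepsilon_1$, and $\mu_{x_k}(r)\le\mu_{p_k}(r)+\gamma'$ for all $r$.

Let $r_k$ be the length of $y_k$. Given $x_0$, the probability of receiving $y$ is at most $\prod_{k:a_k=1}\mu_{x_k}(r_k)$. By (8), the expectation in the lemma is at most
$$K2^{\gamma T/2}\delta^{-d}\sum_y\ \prod_{k:a_k=1}\big(\mu_{p_k}(r_k)+\gamma'\big)2^{-r_k}.$$
There are $2^r$ strings of length $r$. Summing over $y_{T-1},\dots,y_0$ in that order therefore bounds the sum by $2^{\gamma T/2}$. ∎

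### Proof of Proposition 1

Consider one cycle, and write $A=A_\pi$. Let $B$ be the number of bits received during the cycle. Since the libraries are finite, $B$, $\|A\|$ and $\|A^{-1}\|$ are uniformly bounded. Put $\tilde\rho=(\sum_i\sigma_i(E)^\beta)^{1/\beta}$. Then
$$\sigma_n(A)2^{-B}\rho\le\tilde\rho\le\|A\|\rho,\qquad\tilde\rho\le\rho^+.\tag{9}$$

*Step 1: the box contains the state.* We have $|c^+-x^\circ|\le\sqrt n\|A\|\rho$. By (9), every box therefore satisfies $|c-x^\circ|\le K_1\rho$, where $K_1$ depends only on the libraries.

Without disturbance, the state at the end of the cycle is a smooth function of the initial state $x$ and of $c$. At $(x^\circ,x^\circ)$ its value is $x^\circ$ and its derivative in $x$ is $A$. By the choice of the $G_k$, its derivative in $c$ is $-A$. Hence, for $\rho\le1$,
$$|x^+-x^\circ-A(x-c)|\le K_2(\rho^2+\omega),$$
with $K_2$ independent of $\beta$. This defines $K_2$.

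The vector $A(x-c')$ lies in $E[-1,1]^n$, which is contained in the ellipsoid with semi-axes $\sqrt n\,\sigma_i(E)$. So the updated box contains $x^+$.

During the cycle, $|x_k-z_k|+|u_k-v_k|=O(\rho+\omega)$. We may assume $\delta\le\bar\rho$, since otherwise the claims are trivial for large $K$. If $\bar\rho$ is small, the inputs lie in $U$ and no failure occurs before the scheme gives up.

*Step 2: growth of the size.* We show that, uniformly over all boxes,
$$\log(\tilde\rho/\rho)\le\frac{S_d(A)-B}{d}+O(\beta).\tag{10}$$
Number the axes so that the $b'_i$ decrease. Let $j_i$ be the number of halvings of axis $i$, and put $q_i=(b_i/\rho)^\beta$. Then $\sum_i j_i=B$, $\sum_i q_i=1$ and $\max_i q_i=1/d$. By (2),
$$(\tilde\rho/\rho)^\beta\le\sum_iq_i\,2^{\beta(\log\sigma_i(A)-j_i)}.$$
The numbers $\log\sigma_i(A)-j_i$ are bounded, so
$$\log(\tilde\rho/\rho)\le\sum_iq_i\log\sigma_i(A)-\sum_iq_ij_i+O(\beta).$$

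The weights $dq_i$ lie in $[0,1]$ and sum to $d$. Hence the first sum is at most $S_d(A)/d$.

If $j_i>0$, then axis $i$ was at some moment a longest one. Thus $b_i\ge2^{-B}\max_lb_l$, and so $q_i\ge2^{-\beta B}/d$. Hence the second sum is at least $B/d-O(\beta)$. This proves (10).

Fix $\beta$ so that the error term in (10) is at most $1/4$. Since $\beta\le1$,
$$(\rho^+)^\beta\le(\sqrt n\,\tilde\rho)^\beta+nK_2^\beta(\rho^2+\omega)^\beta .$$
By (9) there is a $\chi>0$ such that $\rho^2+\omega\le2\chi\rho$ implies $\rho^+\le2^{1/4}\sqrt n\,\tilde\rho$. Require $\bar\rho\le\chi$, and call the cycle *regular* if $\omega\le\chi\rho$. For a constant $K_3$, a regular cycle has $\rho^+\le K_3\rho$, and any other cycle has $\rho^+\le K_3\omega$.

*Step 3: contraction in mean.* Let $\zeta\in\{\eta_0,\eta\}$ and $s=\zeta/d$. For small $\bar\rho$, uniform continuity of $C_s(x)$ and successive conditioning give
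$$\mathbb E[2^{-sB}\mid\text{past}]\le2^{-s(C_s(\pi)-1/2)}.$$
Suppose that the cycle is regular and that its loop is $(\zeta,d)$-good. By (5) and (10),
$$\frac1\zeta\log\mathbb E\big[(\rho^+/\rho)^\zeta\mid\text{past}\big]\le\frac{\log n}2+\frac12+\frac{S_d(A)-C_s(\pi)+1/2}{d}\le-1.\tag{11}$$
An $(\eta,d)$-good loop is also $(\eta_0,d)$-good. So (11) holds with $\zeta=\eta_0$ in every regular cycle, and with $\zeta=\eta$ in every regular cycle with $\rho>\delta$.

*Step 4: the failure bound.* Define
$$V(\rho)=(\rho/\delta)^\eta+K_4(\rho/\delta)^{\eta_0},\qquad K_4=\frac{K_3^\eta}{1-2^{-\eta_0}}.$$
In a regular cycle with $\rho>\delta$, both terms decrease in conditional mean. In a regular cycle with $\rho\le\delta$,
$$\mathbb E[V(\rho^+)\mid\text{past}]\le(K_3^\eta+2^{-\eta_0}K_4)(\rho/\delta)^{\eta_0}\le V(\rho).$$
Other cycles occur only if $\omega=\delta$, and after them $V$ is at most a constant $K_5$.

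Stop the process when $\rho>\bar\rho$. After $j$ cycles,
$$\mathbb EV\le V(n^{1/\beta}\delta)+jK_5\,\omega/\delta,$$
and the first term does not depend on $\delta$. Giving up requires $V>(\bar\rho/\delta)^\eta$, so Markov's inequality proves (4).

If $\omega=0$, then (11) also gives
$$\mathbb E[\rho_j^{\eta_0};\ \text{not stopped before cycle }j]\le2^{-\eta_0j}\rho_0^{\eta_0}.$$
By the Borel–Cantelli lemma, $\rho_j$ decays exponentially almost surely on the event that the scheme never gives up. By Step 1, so do the deviations. ∎

### Building Loops

Given a maneuver $\pi$, let $\pi^N$ be the following loop. Wait $n$ steps at the equilibrium, travel to $z_0$, perform $\pi$ a total of $N$ times, and return. The added steps carry no transmissions. By (1), uniformly in $d$,
$$S_d(A_{\pi^N})\le N\Lambda_d(\pi)+o(N),\qquad C_s(\pi^N)=NC_s(\pi),\qquad J(\pi^N)\to J(\pi).\tag{12}$$

**Lemma 2.** Fix $s\ge0$. Suppose that for each $d\in[1,n]$ some maneuver has $\Lambda_d(\pi)<C_s(\pi)$. Then a single maneuver has this property for all $d\in[1,n]$.

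*Proof.* By (12) and compactness, there is a finite set of loops that contains, for each $d$, a loop with $S_d(A_\pi)<C_s(\pi)$. Consider the matrix game with payoff $C_s(\pi)-S_m(A_\pi)$, where $m\in\{1,\dots,n\}$.

Against a distribution of $m$ with mean $d$, concavity shows that the payoff of $\pi$ is at least $C_s(\pi)-S_d(A_\pi)$. This is positive for some loop in the set. By the minimax theorem, some mixture of the loops has positive payoff for every $m$, and its weights may be taken rational.

Concatenate the loops in these proportions. By (1), the result has $\Lambda_m\le S_m<C_s$ for every $m$. Linear interpolation covers all $d$. ∎

### Proof of Theorem 1

(a) Since $C_s$ decreases in $s$, the condition in (3) holds at $\eta$. By (12), each $d$ has an $(\eta,d)$-good loop. Condition (5) is open in $d$, so compactness gives an $\eta$-library $\mathcal L$. Apply Proposition 1 with $\eta_0=\eta$ and $\mathcal L_0=\mathcal L$.

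(b) We may assume $a_k\equiv1$, because a scheme can make additional transmissions and ignore them.

Choose $\eta'\in(\theta^*,\eta)$. By (3), there is a $d$ with $\Lambda_d(\pi)\ge C_{\eta'/d}(\pi)$ for every $\pi$. Put $s=\eta/d$. By Assumption 3 and compactness, there is a $\gamma>0$ with $C_{\eta'/d}\ge C_s+3\gamma$ on $\bar D$. Closing the realized path as in (7) gives
$$S_d(Y_T)\ge\sum_{k<T}C_s(x_k)+3\gamma T-K_0\qquad\text{on }\{\tau>T\}.\tag{13}$$

Define a tilted channel and a deficit process by
$$\mu_x(r)=\nu_x(r)\,2^{s(C_s(x)-r)},\qquad Z_T=\sum_{k<T}\big(C_s(x_k)-R_k+\gamma\big).$$
The relative entropy of $\mu_x$ with respect to $\nu_x$ is nonnegative, so the mean of $\mu_x$ is at most $C_s(x)$. Under $\Pr^\mu$, the increments of $Z$ therefore have conditional mean at least $\gamma$. They are bounded in absolute value by $\Delta=\bar R+\gamma$.

Lemma 1 and (13) give
$$\mathbb E^\mu\big[\mathbf 1_{\{\tau>T\}}2^{Z_T}\big]\le K'2^{-\gamma T}\delta^{-d}.$$
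Let $\sigma$ be the first $T$ with $Z_T\ge L:=d\log(1/\delta)+L_0$. For a large enough constant $L_0$,
$$\Pr{}^\mu\{\tau>\sigma\}\le\sum_{T\ge0}K'2^{-\gamma T-L_0}\le\tfrac14 .$$
Optional stopping gives $\mathbb E^\mu\sigma\le(L+\Delta)/\gamma$. Hence the event
$$\mathcal G=\{\tau\le\sigma\le4(L+\Delta)/\gamma\}$$
has $\Pr^\mu$-probability at least $1/2$.

This event is determined by the history through slot $\sigma$. On it, the likelihood ratio of the true channel to the tilted one is
$$\prod_{k\le\sigma}2^{s(R_k-C_s(x_k))}\ge2^{-sZ_{\sigma+1}}\ge2^{-s(L+2\Delta)}=2^{-s(L_0+2\Delta)}\delta^\eta .$$
Thus $\Pr(\mathcal G)\ge\delta^\eta/K$, which proves (b).

(c) The statement for $P^*$ follows from (a) and (b). For $\eta<\theta^*$, the second bound in (4) gives $T^*\ge\delta^{-\eta}/K''$ for small $\delta$.

Now let $\eta>\theta^*$ and $T_1=\lfloor K\log(1/\delta)\rfloor+1$. Let $w_k$ be an independent uniform point of $[-\delta,\delta]^n$ when $T_1$ divides $k+1$, and let $w_k=0$ otherwise. Given the history before such a disturbance, the next state is uniform on a cube and the remaining rules form a scheme. By (b), each period of length $T_1$ contains a failure with conditional probability at least $\delta^\eta/K$. Hence $T^*\le KT_1\delta^{-\eta}$. ∎

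### Proof of Theorem 2

(a) If $\theta^*>0$, then Lemma 2 applies with $s=0$ and gives a viable maneuver. Conversely, let $\pi$ be viable. For small $\eta_0>0$ and all $d$,
$$\Lambda_d(\pi)\le\max_m\Lambda_m(\pi)<C_{\eta_0}(\pi)\le C_{\eta_0/d}(\pi).\tag{14}$$
Hence $\theta^*\ge\eta_0$.

(b) Choose a viable $\pi$ with $J(\pi)<J$, and choose $\eta_0\le\eta$ satisfying (14). By (12), for large $N$ the set $\mathcal L_0=\{\pi^N\}$ is an $\eta_0$-library and $J(\pi^N)<J$. Apply Proposition 1 with the library $\mathcal L$ from Theorem 1(a). On the event described there, eventually $\rho\le\delta$, so only $\pi^N$ is used. The deviations vanish, and therefore $J_T\to J(\pi^N)$.

(c) Fix $\gamma>0$, and take $\varepsilon$ and $\delta$ as in Lemma 1 with $\mu=\nu$. By Markov's inequality and the Borel–Cantelli lemma, almost surely on $\{\tau=\infty\}$ we have $S_m(Y_T)\le B_T+2\gamma T$ for all $m$ and all large $T$. The strong law for bounded martingale differences then gives
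$$S_m(Y_T)\le\sum_{k<T}a_kC_0(x_k)+3\gamma T\qquad\text{for all $m$ and all large }T.\tag{15}$$

By (a) and (12), there is a fixed loop $\pi_0$ with $S_m(A_{\pi_0})+1\le C_0(\pi_0)$ for all $m$. Close the realized path through $x^\circ$, and insert there $\lceil3\gamma T+K_0\rceil+1$ copies of $\pi_0$. By (1) and (15), the resulting maneuver is viable, so its average cost is at least $J^*$.

The number of added steps is at most $K_6(\gamma T+1)$, where $K_6$ does not depend on $\gamma$. Also, $g$ is bounded on $\bar D\times\bar U\times\{0,1\}$. Hence $\liminf_TJ_T\ge J^*-O(\gamma)$, and a small $\gamma$ proves (c).

(d) The derivation of (15) does not use $\theta^*>0$. If $3\gamma<\gamma_0$, then (7) and (15) contradict the hypothesis for large $T$. Hence $\Pr\{\tau=\infty\}=0$. ∎

### Proof of Theorem 3

(a) Since $n\eta<\theta^*$, each $d$ has a maneuver with $\Lambda_d<C_{n\eta/d}\le C_\eta$. By Lemma 2, a single maneuver $\pi$ satisfies $\Lambda_d(\pi)<C_\eta(\pi)\le C_{\eta/d}(\pi)$ for all $d$. For large $N$, apply Proposition 1 with $\eta_0=\eta$ and $\mathcal L=\mathcal L_0=\{\pi^N\}$. The estimate is the periodic sequence $(z_k)$, and we retain it after the scheme gives up. So the scheme is preplanned.

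(b) Use the system of Section VI-B. Put
$$N=\log(1/\delta),\qquad H'=h^3-12H/h-2,\qquad W=\lceil N/H'\rceil,$$
where $H'>0$ for large $h$. Let $T$ be the least multiple of $W$ with $T\ge2nN$, and divide $[0,T)$ into windows of length $W$.

The numbers $t_k=t(\hat x_k)$ are deterministic. For small $\varepsilon$, we have $|t(x_k)-t_k|\le1/h$ before failure. We use Lemma 1 with $\gamma=1$.

*Case 1: the average of $t_k$ exceeds $5/h$ in every window.* Take $w=0$. The conditional mean of $R_k$ is at most $H+1-h\,t(x_k)$. On $\{\tau>T\}$ these means sum to at most $(H-3)T$. By Azuma's inequality,
$$\Pr\{\tau>T,\ B_T>(H-2)T\}\to0\qquad\text{as }\delta\to0 .$$
Since $S_n(Y_T)=HT$, Lemma 1 gives
$$\Pr\{\tau>T,\ B_T\le(H-2)T\}\le K2^{nN-T}\to0 .$$
Both bounds are uniform over schemes. Hence $\Pr\{\tau\le T\}\ge1/2$ for small $\delta$.

*Case 2: the average is at most $5/h$ in some window.* Apply a single uniform disturbance just before this window, unless it is the first window. Condition on the earlier history, assume that no failure has yet occurred, and restart time at the window. The state is now uniform on a cube of half-width $\delta$.

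Let $\mu_x$ deliver $H-h$ bits with probability $t(x)$, and nothing otherwise. Then $\mathbb E^\mu[B_W;\ \tau>W]\le6HW/h$, so
$$\Pr{}^\mu\{\tau>W,\ B_W>12HW/h\}\le\tfrac12 .$$
Since $S_1(Y_W)=h^3W$, Lemma 1 gives, for small $\delta$,
$$\Pr{}^\mu\{\tau>W,\ B_W\le12HW/h\}\le K2^{N-(H'+1)W}\le K2^{-W}\le\tfrac14 .$$
Therefore $\Pr^\mu\{\tau\le W\}\ge1/4$. Because $\nu_x\ge2^{-\lambda}\mu_x$, it follows that
$$\Pr\{\tau\le W\}\ge\tfrac14\,2^{-\lambda(W+1)}\ge2^{-2\lambda-2}\,\delta^{\lambda/H'}.$$

In both cases, failure by time $T=O(\log(1/\delta))$ has probability at least a constant times $\delta^{\lambda/H'}$. Finally, (6) gives
$$\frac{\lambda}{H'}\le\frac{H+1}{H'}\cdot\frac{\theta^*}{n-2/h},$$
and $(H+1)/H'\to1$ as $h\to\infty$. Choosing first $h$ and then $\lambda$ large makes the right-hand side at most $(1+\kappa)\theta^*/n$. ∎
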